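# A Cube-Root Law for EF-BV: Tight Complexity of Biased and Unbiased Compression without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

EF-BV (Condat, Yi and Richtárik, 2022) is a family of compressed gradient methods, indexed by a stepsize and two scaling parameters, which contains DIANA and EF21. Its recommended parameters come from optimizing an upper bound. We ask what the best member of the family actually achieves on smooth nonconvex problems. For $n\ge2$ workers with independent compressors of relative bias $\eta$ and relative variance $\omega$, we show that its worst-case complexity exceeds that of gradient descent by the factor

$$\Theta\Big(1+\eta\tau+\frac{\omega}{n^{1/3}}\Big),\qquad \tau:=\frac1{1-\eta}+\frac{\omega}{(1-\eta)^2}.$$

The same factor multiplies the condition number under the Polyak–Łojasiewicz condition. For unbiased compressors, this improves the known factor $1+\omega^{3/2}/\sqrt n$ of DIANA to its $2/3$ power, even with a nonsmooth regularizer. It also shows that no constant tuning reaches the factor $1+\omega/\sqrt n$ of MARINA and DASHA. The lower bound rests on a chain reaction, in which compression noise moves the iterate far enough to regenerate itself.

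## 1 Introduction

A standard way to save communication in distributed learning is to let each worker keep an estimate of its gradient and transmit only a compressed correction. When the workers compress independently, their errors partly cancel at the server, so adding workers should make compression cheaper. We determine how much cheaper, for the basic methods of this type, in the absence of convexity.

**Problem.** We study

$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+R(x),\qquad f:=\frac1n\sum_{i=1}^n f_i. \tag{1}$$

Each $f_i$ is $L_i$-smooth and possibly nonconvex. We write $\tilde L^2:=\frac1n\sum_iL_i^2$, and $L\le\tilde L$ is a smoothness constant of $f$. The regularizer $R$ is proper, closed and convex. We assume that $F^{\inf}:=\inf F$ is finite and set $\Delta:=F(x^0)-F^{\inf}$.

The Kurdyka–Łojasiewicz (KŁ) condition with constant $\mu>0$ means that $\|\nabla f(x)+u\|^2\ge2\mu(F(x)-F^{\inf})$ for all $x$ and $u\in\partial R(x)$. For $R=0$, it is the Polyak–Łojasiewicz (PŁ) condition. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants only.

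**Prior work: upper bounds.** Gradient descent reaches $\|\nabla f\|\le\epsilon$ in $O(L\Delta/\epsilon^2)$ iterations. Table 1 shows how compression multiplies this count. EF21 (Richtárik et al., 2021) accepts biased compressors, but its bound does not improve with $n$. The known nonconvex bound for DIANA (Mishchenko et al., 2019; Horváth et al., 2019) improves with $n$, but grows as $\omega^{3/2}$. Condat et al. (2022) unified the two methods in EF-BV, whose bound is essentially the better of the two. MARINA (Gorbunov et al., 2021) and DASHA (Tyurin and Richtárik, 2023) use differences of consecutive gradients and lie outside this family.

Cube roots are familiar from the analysis of nonconvex SAGA (Reddi et al., 2016a). A term $\omega/n^{1/3}$ also occurs in the bound of Zhao et al. (2021) for a variant of DIANA, where it comes in addition to $\omega^{3/2}/\sqrt n$.

**Prior work: lower bounds.** The nonconvex lower bounds of Huang et al. (2022) let the workers share their randomness, so they do not measure the benefit of independence. He et al. (2023) treat independent unbiased compressors for convex problems. Berg Thomsen et al. (2026) give tight analyses of error feedback under strong convexity. We know of no lower bound that separates DIANA or EF-BV from MARINA in the nonconvex setting.

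**Motivation and challenge.** The distinctive parameter of EF-BV is the weight $\nu$ of the fresh correction in the gradient estimate. Condat et al. choose it to minimize a bound on the error of a single estimate. The same choice between low bias and low variance was studied for SAG and SAGA by Morin and Giselsson (2019). Since errors act over many iterations, we ask:

*a. Which parameters make EF-BV converge without convexity?*

*b. How fast is the best member of the family, and is it the recommended one?*

*c. Can any member match MARINA and DASHA?*

**Table 1.** Factor multiplying $L\Delta/\epsilon^2$, for independent compressors and $L_i=L$.

| Method | Bias allowed | Factor |
|---|---|---|
| EF21, with scaling | $\eta<1$ | $O(\tau)$ |
| DIANA, known bound | $\eta=0$ | $O(1+\omega^{3/2}/\sqrt n)$ |
| EF-BV, known bound | $\eta<1$ | $O\big(1+\tau\min(1,\eta+\sqrt{\omega/n})\big)$ |
| **Best-tuned EF-BV, this paper** | $\eta<1$ | $\Theta(1+\eta\tau+\omega/n^{1/3})$ |
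| MARINA, DASHA | $\eta=0$ | $O(1+\omega/\sqrt n)$ |

**Contributions.**

1. We identify a single quantity $\rho$ that governs stability. EF-BV converges when $\rho$ is small (Theorem 1) and fails, even on PŁ functions, when $\rho$ is large (Theorem 3).
2. We show that, for small bias, the resulting larger stepsizes remain valid with a regularizer (Theorem 2).
3. We determine the complexity of the best tuning for all $\eta$, $\omega$ and $n\ge2$ (Theorem 4). The lower bound applies to the best iterate.
4. We obtain two polynomial separations for unbiased compressors. DASHA is faster than every member of the family. Under strong compression, DIANA is faster than both EF21 and EF-BV with the recommended $\nu$.

## 2 Compressors and the algorithm

### 2.1 Compressors

Following Condat et al. (2022), for $\eta\in[0,1)$ and $\omega\ge0$, a random map $\mathcal C$ belongs to $\mathbb C(\eta,\omega)$ if, for all $x$,

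$$\|\mathbb E\,\mathcal C(x)-x\|\le\eta\|x\|,\qquad \mathbb E\|\mathcal C(x)-\mathbb E\,\mathcal C(x)\|^2\le\omega\|x\|^2.$$

The compressors $\mathcal C_i^t$ lie in this class and are independent across iterations. Their average variance is a constant $\omega_{\rm av}\le\omega$ such that, for all $x_1,\dots,x_n$,

$$\mathbb E\Big\|\frac1n\sum_i\big(\mathcal C_i^t(x_i)-\mathbb E\,\mathcal C_i^t(x_i)\big)\Big\|^2\le\frac{\omega_{\rm av}}n\sum_i\|x_i\|^2.$$

Independence across workers gives $\omega_{\rm av}=\omega/n$.

### 2.2 EF-BV as a perturbed momentum method

A *tuning* consists of $\gamma>0$ and $\lambda,\nu\in(0,1]$. With $h^t:=\frac1n\sum_ih_i^t$, EF-BV iterates

$$r_i^t=\nabla f_i(x^t)-h_i^t,\qquad h_i^{t+1}=h_i^t+\lambda\,\mathcal C_i^t(r_i^t),$$

$$x^{t+1}=\mathrm{prox}_{\gamma R}\Big(x^t-\gamma h^t-\frac{\gamma\nu}n\sum_i\mathcal C_i^t(r_i^t)\Big).$$

DIANA is the case $\nu=1$, and EF21 is the case $\nu=\lambda$.

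Let $e_i^t:=\mathcal C_i^t(r_i^t)-r_i^t$, let $e^t$ be their average, and let $q^t:=\nabla f(x^t)+e^t$. Then

$$h^{t+1}=(1-\lambda)h^t+\lambda q^t,\qquad x^{t+1}=\mathrm{prox}_{\gamma R}\big(x^t-\gamma(1-\nu)h^t-\gamma\nu q^t\big). \tag{2}$$

For $R=0$, this is quasi-hyperbolic momentum (Ma and Yarats, 2019), up to a change of parameters, driven by $q^t$.

Write $\mathbb E_t$ for the expectation over the compressors of iteration $t$, and set $G^t:=\frac1n\sum_i\|r_i^t\|^2$. Splitting $e^t=b^t+\xi^t$ with $b^t:=\mathbb E_te^t$, we have

$$\|b^t\|^2\le\eta^2G^t,\qquad\mathbb E_t\|\xi^t\|^2\le\omega_{\rm av}G^t. \tag{3}$$

### 2.3 A virtual table of past iterates

The analysis of SAGA by Reddi et al. (2016a) tracks the points at which the stored gradients were computed. With general compressors, $h_i^t$ is not a stored gradient, so we introduce a substitute for these points. Define probability measures on the past iterates by

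$$\pi^0:=\delta_{x^0},\qquad\pi^{t+1}:=(1-\lambda)\pi^t+\lambda\delta_{x^t},$$

and set

$$A^t(y):=\int\|y-w\|^2\,d\pi^t(w),\qquad H^t:=\frac1n\sum_i\Big\|h_i^t-\int\nabla f_i\,d\pi^t\Big\|^2.$$

**Proposition 1.** *We have $H^0=G^0$ and*

$$G^t\le2H^t+2\tilde L^2A^t(x^t),\qquad\mathbb E_tH^{t+1}\le(1-\lambda)H^t+\lambda(\eta^2+\lambda\omega)G^t.$$

*Proof.* Jensen's inequality gives $\|\nabla f_i(x^t)-\int\nabla f_i\,d\pi^t\|^2\le L_i^2A^t(x^t)$, which yields the first bound. The vector $\varepsilon_i^t:=h_i^t-\int\nabla f_i\,d\pi^t$ satisfies $\varepsilon_i^{t+1}=(1-\lambda)\varepsilon_i^t+\lambda e_i^t$. By convexity, the conditional mean of $\varepsilon_i^{t+1}$ has squared norm at most $(1-\lambda)\|\varepsilon_i^t\|^2+\lambda\eta^2\|r_i^t\|^2$. Its conditional variance is at most $\lambda^2\omega\|r_i^t\|^2$. ∎

Since $A^t$ is quadratic, centered noise in the iterate increases it only by the variance of that noise. A direct recursion on $G^t$ multiplies this variance by a factor of order $1/\lambda$.

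## 3 Convergence results

Define

$$\rho:=\frac{\gamma^2\tilde L^2}{\lambda^2}\Big(\eta^2+\lambda\,\omega_{\rm av}+\gamma L\nu^2\,\omega_{\rm av}\Big). \tag{4}$$

**Theorem 1.** *Suppose that $R=0$, $\lambda\le\nu\le1$, $\gamma L\le\frac14$, $\eta^2+\lambda\omega\le\frac18$ and $\rho\le\frac1{400}$. Let*

$$\Psi^0:=\Delta+\frac{\gamma(1-\nu)}{2\lambda}\|h^0\|^2+\frac{\lambda}{16\gamma\tilde L^2}G^0.$$

*Then, for every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{8\Psi^0}{\gamma\nu T}.$$

*If $f$ also satisfies the PŁ condition with constant $\mu$, then*

$$\mathbb Ef(x^T)-F^{\inf}\le\Big(1-\min\Big(\frac{\gamma\nu\mu}4,\frac\lambda{16}\Big)\Big)^T\Psi^0.$$

With a regularizer, we measure stationarity by $\mathcal G(x):=L\big(x-\mathrm{prox}_{R/L}(x-\nabla f(x)/L)\big)$, which equals $\nabla f(x)$ when $R=0$.

**Theorem 2.** *Take $L=\tilde L$. Suppose that $\nu=1$, $\gamma L\le\frac14$, $\eta^2+\lambda\omega\le\frac18$ and*

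$$\Big(1+\frac{\gamma L}\lambda\Big)^2\big(\eta^2+\gamma L\omega_{\rm av}\big)\le\frac1{400}. \tag{5}$$

*Let $\Delta':=\Delta+G^0/(256L)$. Then, for every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\|\mathcal G(x^t)\|^2\le\frac{20\Delta'}{\gamma T}.$$

*If $F$ also satisfies the KŁ condition with constant $\mu\le L$, then*

$$\mathbb E\min_y\big\{F(y)+2L\|y-x^T\|^2\big\}-F^{\inf}\le\Big(1-\min\Big(\frac{\gamma\mu}4,\frac\lambda{10}\Big)\Big)^T\Delta'.$$

**Remark 1 (choice of parameters).** Take $L=\tilde L$ and

$$\nu=1,\qquad\lambda=\frac1{16(1+\omega)},\qquad\gamma=\frac cL\Big(1+\eta\omega+\big((1+\omega)^2\omega_{\rm av}\big)^{1/3}\Big)^{-1}, \tag{6}$$

with $c$ a small absolute constant. Both $\omega_{\rm av}$ and $\sqrt{(1+\omega)\omega_{\rm av}}$ are at most the cube root in (6). Hence Theorem 1 applies when $\eta\le\frac14$, and Theorem 2 applies when $\eta\le\frac1{40}$. For independent compressors, the linear rates then correspond to

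$$O\Big(\Big(\omega+\frac L\mu\Big(1+\eta\omega+\frac\omega{n^{1/3}}\Big)\Big)\log\frac1\epsilon\Big)\ \text{iterations.}$$

**Remark 2 (sampling).** Sampling one worker per iteration gives $\eta=0$, $\omega=n-1$ and $\omega_{\rm av}=1$. The method (6) is then proximal SAGA with a damped table update, and Theorem 2 gives the factor $n^{2/3}$ with batch size one. Reddi et al. (2016b) use batches of size $n^{2/3}$ to obtain this factor with a regularizer, for the gradient mapping defined with their own stepsize.

## 4 Lower bounds and tight complexity

Fix $n\ge2$, $L$, $\eta$ and $\omega$. An instance, of any dimension, is *admissible* if:

- $R=0$, every $f_i$ is $L$-smooth, and $f$ is bounded below;
- the compressors are independent and belong to $\mathbb C(\eta,\omega)$;
- $h_i^0=\nabla f_i(x^0)$ for all $i$.

Accordingly, we now take $\tilde L=L$ and $\omega_{\rm av}=\omega/n$ in (4).

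For a given tuning, let $K$ be the infimum of the constants $k$ such that, for all admissible instances and all $T\geq1$,

$$\mathbb E\min_{t<T}\|\nabla f(x^t)\|^2\le\frac{kL\Delta}T.$$

Let $K_{\rm PL}$ be the infimum of the constants $k$ such that, for all sufficiently small $\mu>0$, all admissible instances with PŁ constant $\mu$, and all $T$,

$$\mathbb Ef(x^T)-F^{\inf}\le2\exp\Big(-\frac{\mu T}{kL}\Big)\Delta.$$

These are the worst-case factors in front of $L\Delta/\epsilon^2$ and $(L/\mu)\log(1/\epsilon)$. They may be infinite.

**Theorem 3.** *Suppose that $\lambda\omega>2$ or $\rho>2000$. Then there exist $\mu,\Delta,\epsilon>0$ with the following property. For every $T$, there is an admissible instance with PŁ constant $\mu$ and initial gap $\Delta$ such that*

$$\mathbb P\Big(\min_{t\le T}\|\nabla f(x^t)\|\ge\epsilon\Big)\ge\frac12.$$

*In particular, $K=K_{\rm PL}=\infty$.*

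So the restriction on $\rho$ in Theorem 1 is necessary, up to its constant. The next result shows that small parameters are slow.

**Proposition 2.** *For every tuning,*

$$\min(K,K_{\rm PL})\gtrsim\max\Big(1,\ \frac1{\gamma L},\ \frac1{\gamma\nu L+\sqrt{\gamma\lambda L}}\Big).$$

Together, they give our main result.

**Theorem 4.** *For all $n\ge2$, $\eta\in[0,1)$ and $\omega\ge0$,*

$$\inf_{\gamma,\lambda,\nu}K\ \asymp\ \inf_{\gamma,\lambda,\nu}K_{\rm PL}\ \asymp\ 1+\eta\tau+\frac\omega{n^{1/3}}.$$

*This order is attained by DIANA when $\eta\le\frac14$, and by EF21 when $\eta>\frac14$.*

**Remark 3 (origin of the cube root).** The proof of Theorem 3 makes the following picture precise. A unit of noise moves the iterate by $\gamma\nu$, which can raise $f$ by about $L\gamma^2\nu^2$. Releasing this energy along a gentle slope over $1/\lambda$ iterations produces a squared displacement of order $L\gamma^3\nu^2/\lambda$. The control variates lag behind this motion for about $1/\lambda$ iterations, so the workers have large residuals to compress. This creates new noise of total variance about $\omega_{\rm av}L^3\gamma^3\nu^2/\lambda^2$, the last term of (4). Thus $\rho$ plays the role of a reproduction number for compression errors.

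**Remark 4 (scope).** The lower bounds concern constant parameters chosen independently of $\epsilon$ and $\mu$, as in Condat et al. (2022). The dimension of the hard instances may grow with $T$. The worst case is taken over all of $\mathbb C(\eta,\omega)$, and our hard compressors are designed to exhaust its moment bounds. We do not claim that a specific compressor, such as rand-$k$, attains this worst case.

### 4.1 Implications for DIANA

For $\eta=0$, the factor of optimally tuned DIANA is $\Theta(1+\omega/n^{1/3})$. When $\omega\ge n$, the best previous bound for the whole family was $O(\omega)$, with no gain from the number of workers. The actual gain is $n^{1/3}$.

In the other direction, when $\omega\ge\sqrt n$, every tuning of EF-BV is slower than DASHA in the worst case by a factor $\Omega(n^{1/6})$.

### 4.2 Implications for EF21 and the recommended scaling

Let $\eta=0$ and $\omega>0$. By Theorem 3, a tuning with finite $K$ has $\lambda\le2/\omega$ and $\gamma L\lesssim\sqrt n/\omega$. Proposition 2 then gives

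$$K\gtrsim\frac\omega{\nu\sqrt n+n^{1/4}}.$$

The same holds for $K_{\rm PL}$.

Suppose that $\omega\ge n^{5/4}$. Both the EF21 choice $\nu=\lambda$ and the recommended choice $\nu^\star=1/(1+\omega/n)$ are then $O(n^{-1/4})$. Their factor is therefore $\Omega(\omega/n^{1/4})$, whatever the other parameters, whereas $\nu=1$ achieves $O(\omega/n^{1/3})$. So minimizing the error of each gradient estimate can give a polynomially slower method.

# Appendix

## A Proof of Theorem 1

Fix $t$ and set

$$\bar q:=\nabla f(x^t)+b^t,\qquad\bar g:=(1-\nu)h^t+\nu\bar q,\qquad Q:=\nu\|\bar q\|^2+(1-\nu)\|h^t\|^2.$$

Then $x^{t+1}=x^t-\gamma\bar g-\gamma\nu\xi^t$, and

$$Q=\|\bar g\|^2+\nu(1-\nu)\|\bar q-h^t\|^2. \tag{7}$$

Let $\chi:=\eta^2+(\lambda+\gamma L\nu^2)\omega_{\rm av}$, so that $\rho=\gamma^2\tilde L^2\chi/\lambda^2$.

We first study the momentum energy $\mathcal E^t:=f(x^t)-F^{\inf}+\frac{\gamma(1-\nu)}{2\lambda}\|h^t\|^2$. Smoothness, (2) and (3) give

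$$\mathbb E_tf(x^{t+1})\le f(x^t)-\gamma\langle\bar q-b^t,\bar g\rangle+\frac{\gamma^2L}2\big(\|\bar g\|^2+\nu^2\omega_{\rm av}G^t\big),$$

$$\mathbb E_t\|h^{t+1}\|^2\le\|h^t\|^2+2\lambda\langle h^t,\bar q-h^t\rangle+\lambda^2\|\bar q-h^t\|^2+\lambda^2\omega_{\rm av}G^t.$$

We combine these using three facts:

- $-\langle\bar q,\bar g\rangle+(1-\nu)\langle h^t,\bar q-h^t\rangle=-Q$;
- $\lambda(1-\nu)\|\bar q-h^t\|^2\le Q-\|\bar g\|^2$, by (7) and $\lambda\le\nu$;
- $2\langle b^t,\bar g\rangle\le\eta^2G^t+\|\bar g\|^2$.

Since $\gamma L\le\frac14$ and $\|\bar g\|^2\le Q$, we obtain

$$\mathbb E_t\mathcal E^{t+1}\le\mathcal E^t-\frac{3\gamma}8Q+\frac\gamma2\chi G^t. \tag{8}$$

Next we control the residuals. The measure $\pi^{t+1}$ does not depend on the compressors of iteration $t$, and $A^{t+1}(x^t)=(1-\lambda)A^t(x^t)$. Using $\|u+v\|^2\le\frac{\|u\|^2}{1-\lambda/2}+\frac2\lambda\|v\|^2$, we get

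$$\begin{aligned}\mathbb E_tA^{t+1}(x^{t+1})&=A^{t+1}(x^t-\gamma\bar g)+\gamma^2\nu^2\,\mathbb E_t\|\xi^t\|^2\\&\le\Big(1-\frac\lambda2\Big)A^t(x^t)+\frac{2\gamma^2}\lambda Q+\gamma^2\omega_{\rm av}G^t.\end{aligned}$$

Let $W^t:=2H^t+2\tilde L^2A^t(x^t)$, so that $G^t\le W^t$. By Proposition 1 and $\gamma^2\tilde L^2\omega_{\rm av}\le\lambda\rho$,

$$\begin{aligned}\mathbb E_tW^{t+1}&\le\Big(1-\frac\lambda2\Big)W^t+\Big(\frac\lambda4+2\lambda\rho\Big)G^t+\frac{4\gamma^2\tilde L^2}\lambda Q\\&\le\Big(1-\frac\lambda8\Big)W^t+\frac{4\gamma^2\tilde L^2}\lambda Q.\end{aligned} \tag{9}$$

Define $\Psi^t:=\mathcal E^t+\beta W^t$ with $\beta:=\lambda/(32\gamma\tilde L^2)$. Its initial value is the one in the theorem. Adding $\beta$ times (9) to (8) leaves the term $-\frac\gamma4Q$, in which we use $\|\bar q\|^2\ge\frac12\|\nabla f(x^t)\|^2-\eta^2G^t$. The total coefficient of $G^t$ is then at most $\frac34\gamma\chi=24\rho\lambda\beta\le\lambda\beta/16$. Therefore

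$$\mathbb E_t\Psi^{t+1}\le\Psi^t-\frac{\gamma\nu}8\|\nabla f(x^t)\|^2-\frac{\gamma(1-\nu)}4\|h^t\|^2-\frac\lambda{16}\beta W^t.$$

Summing over $t$ proves the first claim. Under the PŁ condition, the three subtracted terms are at least $\gamma\nu\mu/4$, $\lambda/2$ and $\lambda/16$ times the corresponding terms of $\Psi^t$. This proves the second claim. ∎

## B Proof of Theorem 2

We adapt the Moreau envelope argument of Davis and Drusvyatskiy (2019), placing the virtual table inside the envelope. Set

$$k:=\frac{\gamma L^2\lambda^2}{16(\lambda+\gamma L)^2},\qquad\beta:=\frac k\lambda,$$

so that $k\le\gamma L^2/16$ and $\gamma\beta^2\le k/16$. Define

$$V^t:=\min_y\big\{F(y)-F^{\inf}+\beta A^t(y)+2L\|y-x^t\|^2\big\},\qquad\Psi^t:=V^t+\frac\beta{4L^2}H^t.$$

Taking $y=x^0$ and using $\beta\le L/64$ shows that $\Psi^0\le\Delta'$.

The function minimized in $V^t$ is strongly convex. Let $\tilde x$ be its minimizer, and write $\delta:=x^t-\tilde x$, $A:=A^t(\tilde x)$ and $p:=\nabla A^t(\tilde x)$. Jensen's inequality gives $\|p\|^2\le4A$. By optimality,

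$$\zeta:=4L\delta-\beta p\in\nabla f(\tilde x)+\partial R(\tilde x),$$

so $\tilde x=\mathrm{prox}_{\gamma R}(\tilde x-\gamma\nabla f(\tilde x)+\gamma\zeta)$. Comparing with (2), and using nonexpansiveness of the proximity operator,

$$\|x^{t+1}-\tilde x\|\le\big\|(1-4\gamma L)\delta-\gamma\big(\nabla f(x^t)-\nabla f(\tilde x)\big)+\gamma(\beta p-b^t)-\gamma\xi^t\big\|.$$

Without $\xi^t$, the right-hand side is at most $(1-3\gamma L)\|\delta\|+\gamma\|\beta p-b^t\|$. By convexity of the square and (3),

$$\mathbb E_t\|x^{t+1}-\tilde x\|^2\le(1-3\gamma L)\|\delta\|^2+\frac\gamma{3L}\big(8\beta^2A+2\eta^2G^t\big)+\gamma^2\omega_{\rm av}G^t.$$

We bound $V^{t+1}$ by choosing $y=\tilde x$. Since $A^{t+1}(\tilde x)=(1-\lambda)A+\lambda\|\delta\|^2$,

$$\mathbb E_tV^{t+1}\le V^t-(6\gamma L^2-k)\|\delta\|^2-\frac{2k}3A+2\gamma(\eta^2+\gamma L\omega_{\rm av})G^t.$$

By (5), the coefficient of $G^t$ is at most $2k/(25L^2)$. By Proposition 1, the second term of $\Psi^t$ changes in expectation by at most $-\frac k{4L^2}H^t+\frac k{32L^2}G^t$. The two coefficients of $G^t$ sum to less than $9k/(80L^2)$. Proposition 1 also gives $G^t\le2H^t+4L^2(A+\|\delta\|^2)$. It follows that

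$$\mathbb E_t\Psi^{t+1}\le\Psi^t-\mathcal D^t,\qquad\mathcal D^t:=5\gamma L^2\|\delta\|^2+\frac k5A+\frac k{40L^2}H^t.$$

By nonexpansiveness again, $\mathcal G$ is $3L$-Lipschitz and $\|\mathcal G(\tilde x)\|\le\|\zeta\|\le4L\|\delta\|+2\beta\sqrt A$. Hence $\|\mathcal G(x^t)\|^2\le98L^2\|\delta\|^2+8\beta^2A$, which gives $\mathcal D^t\ge\frac\gamma{20}\|\mathcal G(x^t)\|^2$. Summing over $t$ proves the first claim.

Under the KŁ condition,

$$\frac{\gamma\mu}4\big(F(\tilde x)-F^{\inf}\big)\le\frac\gamma8\|\zeta\|^2\le4\gamma L^2\|\delta\|^2+\frac k{16}A.$$

Comparing term by term, $\mathcal D^t\ge\min(\frac{\gamma\mu}4,\frac{\gamma L}2,\frac\lambda{10})\Psi^t$. The second claim follows, since $A^t$ and $H^t$ are nonnegative. ∎

## C Proof of Theorem 3

Under the assumption of the theorem, either $\eta\gamma L>3\lambda$, or

$$\frac{\lambda\omega}2+\frac\omega{1944\,n}\Big(\frac{\gamma^2L^2}\lambda+\frac{\gamma^3\nu^2L^3}{\lambda^2}\Big)>1. \tag{10}$$

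The two cases use a common construction.

### C.1 Turning motion into residuals

Let $f$ be $(L/2)$-smooth. Choose $\sigma_i\in\{-1,0,1\}$ with zero sum and at most one zero, so that $\bar\sigma:=\frac1n\sum_i\sigma_i^2\ge\frac23$. Double the dimension and define the $L$-smooth functions

$$f_i(x,w):=f(x)+\frac L2\sigma_i\langle x,w\rangle,$$

whose average is $f(x)$. We start at $w^0=0$ and use compressors that leave the $w$-part of their input unchanged.

Define the *lag* of the iterate by

$$y^0:=0,\qquad y^{t+1}:=(1-\lambda)y^t+v^t,\qquad v^t:=x^{t+1}-x^t.$$

By induction, the $w$-parts of $r_i^t$ and $h_i^t$ are $\frac L2\sigma_iy^t$ and $\frac L2\sigma_i(x^t-y^t)$. Both average to zero, so $w^t=0$ for all $t$. The $x$-part of every local gradient is therefore $\nabla f(x^t)$, and the $x$-parts follow (2).

For a scalar sequence $(c^j)_{j\ge0}$, write $\hat c(s):=\sum_jc^j(1+s)^{-j-1}$. The transform of $c^{j+1}-c^j$ is $s\hat c-c^0$. So in each coordinate, wherever the series converge,

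$$s\hat x=x^0+\hat v,\qquad(s+\lambda)\hat y=\hat v,\qquad(s+\lambda)\hat v=-\gamma\big((1-\nu)h^0+(\lambda+\nu s)\hat q\big). \tag{11}$$

### C.2 The case $\eta\gamma L>3\lambda$

Take $f(x)=\frac a2x^2$ on $\mathbb R$, with $0<a\le L/2$, and $x^0=1$. Use the compressors

$$\mathcal C_i(r_x,r_w):=(r_x-\eta\sigma_ir_w,\ r_w),$$

which lie in $\mathbb C(\eta,0)$. Then $q^t=ax^t-by^t$, where $b:=\bar\sigma\eta L/2$ satisfies $\gamma b>\lambda$. Solving (11) with $h^0=a$ gives

$$\hat v=-\frac{\gamma a(s+\lambda)^2}{P_a(s)},\qquad P_a(s):=s\big[(s+\lambda)^2-\gamma b(\lambda+\nu s)\big]+\gamma a(s+\lambda)(\lambda+\nu s).$$

The bracket is negative at $s=0$, so it has real roots $s_-<0<s_+$. As a polynomial in $s+\lambda$, its roots have sum $\gamma b\nu>0$. Thus $|s_-+\lambda|<s_++\lambda$, and so $|1+s_-|<1+s_+$.

Among the three roots of $P_0$, the simple positive root $s_+$ therefore strictly maximizes $|1+s|$. For small $a>0$, $P_a$ has a root with the same properties, and the numerator of $\hat v$ does not vanish there. Hence $v^t$ is asymptotic to a nonzero geometric sequence of ratio greater than $1$, and $|x^t|\to\infty$.

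Each $x^t$ is a polynomial in $a$ with value $1$ at $a=0$. Choosing a small $a$ outside a countable set ensures that no $x^t$ vanishes. Then $\inf_t|f'(x^t)|>0$, as required.

### C.3 The case (10)

**A switch.** Define on $\mathbb R^2$

$$\Phi(u,z):=\begin{cases}u^2&\text{if }|u|\le|z|/2,\\ \frac12z^2-(|z|-|u|)^2&\text{if }|z|/2\le|u|\le|z|,\\ \frac12z^2&\text{if }|u|\ge|z|.\end{cases}$$

Values and gradients agree on the boundaries, and the Hessians have norm at most $4$. So $\Phi$ is $4$-smooth, and it is nonnegative.

Moreover, $\|\nabla\Phi\|^2\ge\Phi$. This is immediate in the first and last regions. In the middle one, $|\partial_u\Phi|+|\partial_z\Phi|=|z|$, so $\|\nabla\Phi\|^2\ge z^2/2\ge\Phi$.

**The function.** Let $a:=\min(\frac L8,\frac\lambda{4\gamma})$ and $D:=\gamma\nu\sqrt{L/(8a)}$. With one seed coordinate $z_0$ and $m$ blocks $(u_k,z_k)$, set

$$f:=\frac a2z_0^2+\sum_{k=1}^m\Phi\big(\sqrt{L/8}\,u_k,\ \sqrt a\,z_k\big).$$

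This function is $(L/2)$-smooth, has minimum $0$, and satisfies the PŁ condition with $\mu=a/2$. We start at $z_0=Z$ and $(u_k,z_k)=(0,D)$. Every block starts at a minimizer, so $\Delta=aZ^2/2$ does not depend on $m$.

**The compressor.** All workers use independent copies of

$$\mathcal C(r):=r+n\sum_{l=1}^{M(r)}\varsigma_l\,\mathbf e_{J_l},\qquad M(r):=\Big\lfloor\frac{\omega\|r\|^2}{n^2}\Big\rfloor.$$

Here $\mathbf e_k$ is the unit vector of the coordinate $u_k$, the $J_l$ are uniform in $\{1,\dots,m\}$, and the $\varsigma_l$ are uniform signs, all independent. This compressor is unbiased, with variance $n^2M(r)\le\omega\|r\|^2$. We call each summand a *kick*. It contributes $\pm1$ to one coordinate of $e^t$.

**Response to one kick.** A block stays at rest until it is kicked. Suppose that it is kicked only once, and call the number of iterations since the kick its *age*. At age $1$, we have $|u|=\gamma\nu$ and $z=D$, so the block is in the last region of $\Phi$, where its gradient is $(0,az)$.

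The block remains in that region, because $|u|$ does not decrease and $z$ stays in $[0,D]$. For $u$, this holds because the $u$-entry of $h$ keeps its sign. For $z$, we maintain the invariant $0\le h_z\le2az$, which is true at age $1$. Given the invariant, (2) and $4\gamma a\le\lambda$ yield

$$(1-2\gamma a)z\le z^+\le z,\qquad0\le h_z^+\le(2-\lambda)az\le2az^+.$$

Let $Y_j$ be the squared norm of the lag of this block at age $j$. We claim that

$$\sum_{j\ge1}Y_j\ge\frac1{324}\Big(\frac{\gamma^2}\lambda+\frac{\gamma^3\nu^2L}{\lambda^2}\Big). \tag{12}$$

All sequences involved are bounded, so we may evaluate (11) at $s=\lambda$. For a coordinate with $h^0=0$, this gives $\hat v=-\frac{\gamma(1+\nu)}2\hat q$. By the Cauchy–Schwarz inequality,

$$\sum_j(y^j)^2\ge2\lambda\hat y^2=\frac{\hat v^2}{2\lambda}.$$

For $u$, indexed from the kick, $|\hat q|=1/(1+\lambda)$. Hence $|\hat v|\ge\gamma/4$, and this coordinate contributes at least $\gamma^2/(32\lambda)$. If $\gamma L<2\lambda$, this already proves (12).

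Otherwise $a=\lambda/(4\gamma)$. For $z$, indexed from age $1$, we have $\hat q=a(D+\hat v)/\lambda$. Thus $\hat v=-\frac{1+\nu}8(D+\hat v)$, and $|\hat v|\ge D/9$. This coordinate contributes at least $D^2/(162\lambda)=\gamma^3\nu^2L/(324\lambda^2)$, which completes the proof of (12).

**The chain reaction.** As long as no block has been kicked twice, the norms $\|r_i^t\|$ depend only on how many kicks each worker made at each earlier iteration. They do not depend on the indices, the signs or $m$. By induction, the total number $N_t$ of kicks at iteration $t$ is then deterministic.

A kick of age $j$ leaves an entry of size $n\lambda(1-\lambda)^{j-1}$ in the $u$-part of the residual of the worker who made it. By Section C.1, it also contributes $\sigma_i^2L^2Y_j/4$ to the squared norm of the $w$-part of every $r_i^t$. Since $N_t\ge\frac\omega{n^2}\sum_i\|r_i^t\|^2-n$, we obtain

$$N_t\ge\sum_{j=1}^{t-1}c_jN_{t-j}-n,\qquad c_j:=\omega\lambda^2(1-\lambda)^{2j-2}+\frac{\omega L^2}{6n}Y_j. \tag{13}$$

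By (12), $\sum_jc_j$ is at least the left-hand side of (10). Choose $J$ such that $C_J:=\sum_{j\le J}c_j>1$, and set $N_*:=n/(C_J-1)$.

The seed has lag $-\gamma aZ$ at $t=1$, so $N_1\to\infty$ as $Z\to\infty$. Also $N_{t+1}\ge c_1N_t-n$, with $c_1>0$. We can therefore fix $Z$ so that $N_1,\dots,N_J\ge N_*$. By (13) and induction, $N_t\ge C_JN_*-n=N_*>0$ for every $t>J$ as well.

Given $T$, take $m\ge(N_1+\dots+N_T)^2$. By a union bound, with probability at least $\frac12$ no block is kicked twice up to iteration $T$. On this event, at every time $2\le t\le T$ some block has age $1$, so $\|\nabla f(x^t)\|\ge aD$. At times $0$ and $1$, the seed gives $\|\nabla f(x^t)\|\ge\frac34aZ$. We take $\epsilon:=a\min(D,\frac34Z)$. None of $\mu$, $\Delta$, $\epsilon$ depends on $T$.

Finally, in both cases, $f-F^{\inf}\ge\|\nabla f\|^2/(2L)$ by smoothness. Letting $T\to\infty$ gives $K=K_{\rm PL}=\infty$. ∎

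## D Proof of Proposition 2

We use identical functions and identity compressors. The iterates leave a saddle point one coordinate after another; see Du et al. (2017) for a related use of successive saddles. An extra variable enforces the PŁ condition without altering the trajectory.

**The function.** Let $\phi:\mathbb R\to[0,1]$ satisfy $\phi(0)=1$ and $\phi'(u)=-\max(0,1-|u-1|)$. Fix two smooth functions $\psi$ and $\psi_0$ with values in $[0,1]$, such that:

- $\psi=1$ on $[\frac12,1]$ and $\psi=0$ outside $[\frac14,\frac32]$;
- $\psi_0(0)=0$ and $\psi_0=1$ on $[1,\infty)$.

For $u\in\mathbb R^m$, set

$$U(u):=\sum_k\phi(u_k),\qquad B(u):=\sum_k\psi(u_k)^2,\qquad X(u):=\psi_0(B(u)).$$

We have $\|\nabla B\|\lesssim\sqrt B$, and $\nabla^2B$ is diagonal and bounded. Since $X$ is constant where $B\ge1$, both $\nabla X$ and $\nabla^2X$ are bounded independently of $m$. Fix an absolute constant $\theta\in(0,1]$ with $\theta\|\nabla X\|\le\frac18$, and define

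$$E(u,w):=U(u)+w+\frac{w_+^2}{2m}-\theta X(u)\sin(w/\theta).$$

This function is $O(1)$-smooth, and $\partial_wE\ge w_+/m$. If $B(u)=0$, then $\partial_wE\ge1$. If $B(u)>0$, then $\|\nabla U\|\ge\frac14$, so $\|\nabla_uE\|\ge\frac18$. Consequently,

$$m+E_+\lesssim m\big(1+w_+^2/m^2\big)\lesssim m\|\nabla E\|^2. \tag{14}$$

Let $\Gamma$ vanish on $(-\infty,-m]$ and satisfy $\Gamma'(s)=\min(1,(1+s/m)_+)$. The second derivative of $\Gamma$ is at most $1/m$ and vanishes for $s>0$. Where $E\le0$, we have $w\le1$, and hence $\|\nabla E\|^2\lesssim m$. So $\Gamma\circ E$ is $C$-smooth for an absolute constant $C\ge1$.

Set $\ell:=L/C$ and $f:=\ell\,\Gamma\circ E$. This function is $L$-smooth with minimum $0$. By (14) and $\Gamma(s)\le\Gamma'(s)^2(m/2+s_+)$, it satisfies the PŁ condition with $\mu=cL/m$, for an absolute constant $c>0$.

If some coordinate of $u$ lies in $[\frac12,1]$, then $X(u)=1$, and

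$$\nabla f(u,0)=\big(\ell\,\nabla U(u),\,0\big),\qquad\|\nabla f(u,0)\|\ge\frac\ell2,\qquad\frac{\ell m}2\le f(u,0)\le\frac{3\ell m}2. \tag{15}$$

**The trajectory.** On $-\frac\ell2u^2$, started at $1$, the recursion (2) generates the increasing unbounded sequence $(\alpha_t)$ given by $\alpha_0=\bar\alpha_0=1$ and

$$\alpha_{t+1}=\alpha_t+\gamma\ell\big(\nu\alpha_t+(1-\nu)\bar\alpha_t\big),\qquad\bar\alpha_{t+1}=(1-\lambda)\bar\alpha_t+\lambda\alpha_t.$$

The matrix of this recursion is nonnegative. Its spectral radius is $1+s_0$, where $s_0>0$ solves $s(s+\lambda)=\gamma\ell(\lambda+\nu s)$. This equation implies

$$s_0\le\min\big(\gamma L,\ \gamma\nu L+\sqrt{\gamma\lambda L}\big). \tag{16}$$

Given $T$, index the coordinates of $u$ by the set $I:=\{\lceil\log_2\alpha_t\rceil:0\le t\le T\}$. Start at $u_k=2^{-k}$ and $w=0$. We have $m=|I|\le\min(T+1,\log_2\alpha_T+2)$. Thus $m\le2T\min(1,s_0)$ for large $T$, and $m\to\infty$ as $T\to\infty$.

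By induction, $w^t=0$ and (15) holds at every time $t\le T$. Indeed, if this is true before time $t$, the coordinates have evolved separately. The coordinate $k=\lceil\log_2\alpha_t\rceil$ has then remained in $[0,1]$, where $\phi'(u)=-u$, and it now equals $2^{-k}\alpha_t\in(\frac12,1]$.

It follows from (15) that $K\ge T/(6Cm)$. Also $f(x^T)\ge\Delta/3$, and $\mu=cL/m$ becomes arbitrarily small as $T$ grows. Hence $K_{\rm PL}\ge\liminf_TcT/(m\ln6)$. The bound on $m$ and (16) finish the proof. ∎

## E Proof of Theorem 4

**Upper bound.** If $\eta\le\frac14$, use the tuning (6). Theorem 1 applies with $\Psi^0=\Delta$ and gives

$$\max(K,K_{\rm PL})\le\frac8{\gamma L}\lesssim1+\eta\omega+\frac\omega{n^{1/3}}.$$

If $\eta>\frac14$, take $\nu=\lambda=\frac{1-\eta}{1-\eta+\omega}$. Then

$$(1-\lambda+\lambda\eta)^2+\lambda^2\omega\le1-\lambda(1-\eta)=1-\frac1\tau.$$

We invoke the known guarantees for EF21, in the form of Theorems 1 and 3 of Condat et al. (2022), whose proofs do not use convexity. Under the preceding inequality, with $\nu=\lambda$, $G^0=0$ and $\gamma=1/(6\tau L)$, they give

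$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2\Delta}{\gamma T},$$

and, under the PŁ condition,

$$\mathbb Ef(x^T)-F^{\inf}\le\Big(1-\min\Big(\gamma\mu,\frac1{2\tau}\Big)\Big)^T\Delta.$$

So both factors are at most $12\tau\le48\eta\tau$.

**Lower bound.** Fix a tuning for which $K_0:=\min(K,K_{\rm PL})$ is finite. Theorem 3 gives $\lambda\omega\le2$ and $\rho\le2000$. If $\omega>0$, the last two terms of (4) yield

$$(\gamma\nu L)^3\le\gamma^3\nu^2L^3\lesssim\frac{n\lambda^2}\omega\lesssim\frac n{\omega^3},\qquad(\gamma\lambda L)^2\lesssim\frac{n\lambda^3}\omega\lesssim\frac n{\omega^4}.$$

Hence $\gamma\nu L+\sqrt{\gamma\lambda L}\lesssim n^{1/3}/\omega$. Proposition 2 then gives $K_0\gtrsim1+\omega/n^{1/3}$, which also holds for $\omega=0$.

The first term of (4) yields $\eta\gamma L\lesssim\lambda$. By Proposition 2 again,

$$K_0\gtrsim\frac1{\gamma L}\gtrsim\frac\eta\lambda\ge\eta\max\Big(1,\frac\omega2\Big). \tag{17}$$

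For $\eta\le\frac12$, this is of order $\eta\tau$.

For $\eta>\frac12$, let $\beta:=2(1-\eta)<1$. If $\mathcal C'\in\mathbb C(\frac12,\omega/\beta^2)$, then $\beta\mathcal C'\in\mathbb C(\eta,\omega)$. Running the tuning $(\gamma,\lambda,\nu)$ with $\beta\mathcal C'$ is the same as running $(\gamma,\beta\lambda,\beta\nu)$ with $\mathcal C'$. We apply Theorem 3 and the first two inequalities of (17) to the latter tuning and class. Since $\lambda\le1$, we obtain

$$K_0\gtrsim\frac1{\beta\lambda}\ge\max\Big(\frac1\beta,\frac\omega{2\beta^2}\Big)\gtrsim\tau.$$

In all cases, $K_0\gtrsim1+\eta\tau+\omega/n^{1/3}$. ∎
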